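\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\mgap}{\widetilde{\mathcal{G}}}
\newcommand{\model}{\widetilde{T}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\primal}{\mathbf{(P)}}
\newcommand{\saddleP}{\mathbf{(S)}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myexp}[mydef]{Example}
\newtheorem{myalg}{Algorithm}
\theoremstyle{plain}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mycor}[mydef]{Corollary}
\newtheorem{lemma}[mydef]{Lemma}
\theoremstyle{remark}
\newtheorem{myremark}[mydef]{Remark}

\title{Hilbert Numbers Determine the Optimal Rate of Primal-Dual Methods in Banach Spaces,
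with Applications to Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hohage and Homann extended the Chambolle-Pock algorithm for minimizing $f(x)+g(Tx)$ to Banach
spaces. Its rate $O(\|T\|/N)$ takes no account of the smoothing properties of $T$. We determine the
rate that deterministic methods can reach with $N$ evaluations of $T$ and $T^*$. For $2$-convex
domains and $2$-smooth data spaces with the UMD property it is governed by the Hilbert numbers
$h_n(T)$, the smallest of all $s$-numbers: the optimal error is $O(N^{-1-s})$ if and only if
$h_n(T)=O(n^{-s})$. In arbitrary UMD spaces we prove an upper bound in terms of entropy numbers. One
algorithm attains all these rates, for arbitrary convex $f$ and $g$ and without prior information
on $T$. Accelerated versions cover strongly convex problems.
\end{abstract}

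\section{Introduction}
We are given a bounded linear operator $T$ between real Banach spaces $X$ and $Y$, together with
proper, convex, lower semicontinuous functions $f$ on $X$ and $g$ on $Y$. We wish to solve
\[
\min_{x\in X}\ f(x)+g(Tx) \qquad\primal
\]
together with its Fenchel dual, that is, to solve
\[
\min_{x\in X}\max_{p\in Y^*}\ \mathcal L(x,p),\qquad \mathcal L(x,p):=f(x)+\pair{Tx}{p}-g^*(p).
\qquad\saddleP
\]
Tikhonov regularization with convex data fidelity and penalty terms has this form, and so does each
step of a regularized Newton method. In these applications $f$ and $g$ are explicit, whereas an
evaluation of $T$ or $T^*$ may require the solution of a differential equation. We therefore measure
the cost of a method by the number $N$ of such evaluations.

In Hilbert spaces the algorithm of Chambolle and Pock \cite{CP} reduces the primal-dual gap at the
rate $O(\|T\|/N)$, as does the mirror prox method \cite{Nem04}. This is optimal if only $\|T\|$ is
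known \cite{Nem92,OX}. Hohage and Homann \cite{HH} obtained the same rate for $2$-convex $X$ and
$2$-smooth $Y$, as well as accelerated rates under strong convexity. In a deconvolution experiment
they found that the speed of convergence depends markedly on the choice of $X$.

These estimates do not distinguish an ill-posed problem from any other. For \emph{quadratic}
problems in \emph{Hilbert} spaces much more is known. The conjugate gradient method converges the
faster, the faster the singular values of $T$ decay \cite{Hanke}, and the spectral information that
it collects can be used for preconditioning \cite{Hoh01}. In a Banach space there is no spectral
decomposition, and the singular values split into many inequivalent sequences of $s$-numbers. This
raises two questions. Can ill-posedness be exploited for general $f$ and $g$ in Banach spaces? If so,
which property of $T$ determines the gain?

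Some cases have been settled recently. Karmarkar, O'Carroll and Sidford obtained the rate
$N^{-1-1/q}$ for Euclidean problems with $T$ in the Schatten class $S_q$ \cite{KOS25}. For matrix
games on simplices they obtained $N^{-3/2}$ up to logarithms \cite{KOS26}, which is optimal
\cite{KS}. Ouyang \cite{Ouyang} and Loginov et al.\ \cite{Loginov} improved the classical rates on
$l^r$ balls, $1\le r<2$, when smoothness is measured in the Euclidean norm. Each of these results is
tied to a particular geometry. We are not aware of a bound for $\primal$ in Banach spaces in terms of
the $s$-numbers of $T$.

In this paper we answer both questions for UMD spaces. This class contains the spaces $l^r$, $L^r$
and $H^{s,r}$ with $1<r<\infty$, and hence all examples treated in \cite{HH}. We construct an
algorithm which uses at most $29n$ evaluations and returns a point whose gap is at most
$C\,e_n(T)/n$, where $e_n$ is the $n$th entropy number. If $X$ is $2$-convex and $Y$ is $2$-smooth,
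the entropy numbers can be replaced by the Hilbert numbers, and these cannot be improved. More
precisely, let $\err_N(T)$ be the smallest gap that a deterministic method can guarantee on the unit
balls if the operator is known to be $T$ up to composition with contractions. In infinite dimensions
we prove, for \emph{every} $T$,
\begin{equation}\label{eq:intro}
 c\,\frac{h_{N+1}(T)}{N+1}\ \le\ \err_N(T)\ \le\
 \frac{C}{n}\Big(\prod_{k=1}^n h_k(T)\Big)^{1/n},\qquad n=\lfloor N/29\rfloor\ge1,
\end{equation}
with constants that depend only on the spaces. For polynomially decaying $h_n(T)$ both sides have the
same order. Hilbert numbers can be much smaller than approximation numbers, and they can tend to zero
for non-compact operators. So the algorithm can be fast even if $T$ has no good approximation of
finite rank. The exponents from \cite{KOS25,KOS26} quoted above are special cases. For the
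deconvolution problem of \cite{HH} the Tikhonov functional converges like $N^{-6}$, with a
logarithmic dependence on the mesh size.

Each iteration either makes progress or adds a rank-one term to a model of $T$. This alternative is
taken from \cite{KOS25}. The update is a step of Gaussian elimination, as in cross approximation
\cite{Beb}. We bound the product of the pivots by a determinant, an idea known from the analysis of
greedy algorithms \cite{DPW,LS}. The difficulty is that the pivot directions are small only with
respect to local geometries, which change from step to step. We overcome it by a prox-function that
stores these directions and thereby controls their Rademacher average. The key fact is
Lemma~\ref{lem:store}, which says that storing a direction is cheap. The prox-function is built with
Burkholder's method \cite{Burk}, which was brought to online learning in \cite{FRS}. A
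regularizer that changes as the model grows also occurs in \cite{Ouyang}.

Our results concern the number of evaluations. The subproblems, which involve only known data, are
assumed to be solved exactly, and they are more expensive than the resolvents in \cite{HH}. We make
no attempt to optimize constants.

Section~\ref{sec:prelim} introduces the quantities used below and proves two lemmas.
Section~\ref{sec:alg} contains the algorithm, its rates and the lower bound. The prox-functions are
constructed in Section~\ref{sec:prox}, and Section~\ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{The primal-dual gap}
We write the elements of $Z:=X\times Y^*$ as $z=(z_X,z_Y)$ and set $F(z):=f(z_X)+g^*(z_Y)$. An operator
$A:X\to Y$ defines the antisymmetric bilinear form
\[
\omega_A(w,z):=\pair{Az_X}{w_Y}-\pair{Aw_X}{z_Y}.
\]
For $w\in\dom F$ let
\[
\gap(w,z):=\mathcal L(w_X,z_Y)-\mathcal L(z_X,w_Y)=F(w)-F(z)-\omega_T(w,z).
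\]
This function is convex in $w$ and concave in $z$. A point $\bar z=(\bar x,\bar p)\in\dom F$ solves
$\saddleP$ if and only if $\gap(w,\bar z)\ge0$ for all $w\in\dom F$. The partial gap on $B\subset Z$ is
$\gap_B(w):=\sup_{z\in B}\gap(w,z)$. The full gap $\gap_Z(w)$ is the difference between the primal and
the dual objective value.

\paragraph*{Regularity of Banach spaces}
Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs. For a finite list
$S=(u_1,\dots,u_n)$ in a Banach space $E$ we put
\[
\rho(S):=\Big(\EE\Big\|\sum_{i}\varepsilon_iu_i\Big\|^2\Big)^{1/2},\qquad \rho(\emptyset):=0 .
\]
This is a norm on $E^n$ which is even in each entry. Hence it does not decrease when a vector is
appended, and it does not increase when entries are multiplied by numbers in $[-1,1]$.

$E$ is a \emph{UMD space} with constant $\beta_0$ if
$\EE\|\sum_i\pm d_i\|^2\le\beta_0^2\,\EE\|\sum_id_i\|^2$ for all finite martingale difference
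sequences in $E$ and all fixed signs. It has \emph{cotype $2$} if
$(\sum_i\|u_i\|^2)^{1/2}\le C\rho(u_1,\dots,u_n)$ for all lists. We use the following standard
facts, see \cite{HNVW} and \cite[Chapters 11, 12, 19]{DJT}.
\begin{itemize}
\item[(F1)] UMD spaces are reflexive, and their duals are UMD spaces.
\item[(F2)] If $X$ is $2$-convex and $Y$ is $2$-smooth in the sense of \cite{HH}, then $X$ and $Y^*$
have cotype $2$. The spaces $L^r$, $1\le r\le2$, have cotype $2$ with a common constant.
\item[(F3)] If $E$ has cotype $2$ and $\gamma_i$ are independent standard Gaussian variables, then
$(\EE\|\sum_i\gamma_iu_i\|^2)^{1/2}$ and $\rho(u_1,\dots,u_n)$ are equivalent, with constants depending
only on the cotype constant (Maurey and Pisier).
\item[(F4)] If $E$ is an infinite-dimensional UMD space, there is a $\lambda\ge 1$ such that for every $d$
there are operators $J:l^2_d\to E$ and $Q:E\to l^2_d$ with $QJ=I$ and $\|J\|\|Q\|\le\lambda$ (Figiel,
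Tomczak-Jaegermann and Pisier).
\end{itemize}

\paragraph*{Hilbert numbers and entropy numbers}
The $n$th \emph{Hilbert number} $h_n(T)$ is the supremum of the smallest singular value of the
$n\times n$ matrix $BTA$, taken over all contractions $A:l^2_n\to X$ and $B:Y\to l^2_n$. The $k$th
largest singular value of such a matrix is at most $h_k(T)$. In Hilbert spaces the $h_n(T)$ of a
compact operator are its singular values. In general they form the smallest sequence of $s$-numbers
\cite{Pietsch}. The \emph{entropy number} $e_n(T)$ is the infimum of all $t>0$ such that the image of
the unit ball is covered by $2^{n-1}$ balls of radius $t$. We have $e_n(T)\le\|T\|$, and $e_n(T)\to0$
if $T$ is compact.

Our analysis leads to a relative of the volume and Grothendieck numbers of \cite{PTJ}, namely
\[
\Delta_n(T):=n\,\sup\Big\{\big|\det\big(\pair{Tu_i}{v_j}\big)_{i,j=1}^n\big|^{1/n}\ \Big|\
\rho(u_1,\dots,u_n)\le1,\ \rho(v_1,\dots,v_n)\le1\Big\},
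\]
where $u_i\in X$ and $v_j\in Y^*$.

\begin{lemma}\label{lem:det}
\begin{itemize}
\item[(a)] $\Delta_n(T)\le35\,e_n(T)$.
\item[(b)] If $X$ and $Y^*$ have cotype $2$, then $\Delta_n(T)\le C\,(\prod_{k=1}^nh_k(T))^{1/n}$, where
$C$ depends only on the cotype constants.
\end{itemize}
\end{lemma}
\begin{proof}
Take lists $u,v$ as in the definition and set $U\xi:=\sum_i\xi_iu_i$ and $Vy:=(\pair{y}{v_j})_j$. We
have to estimate $|\det(VTU)|$, which we may assume to be nonzero.

(a) For $\xi$ uniformly distributed in $[-1,1]^n$ we have $\EE\|U\xi\|^2\le1$. So the set
$C_u:=\{\xi\in[-1,1]^n\mid\|U\xi\|\le2\}$ has volume at least $\frac34 2^n$. In the same way
$C_v:=\{\eta\in\Rset^n\mid\|\sum_j\eta_jv_j\|\le1\}$ has volume at least $\frac34$. The Euclidean unit
ball has volume at most $(2\pi\mathrm e/n)^{n/2}$, so Santal\'o's inequality gives
$\vol C_v^\circ\le\frac43(2\pi\mathrm e/n)^n$ for the polar body. Now $V$ maps the unit ball of $Y$
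into $C_v^\circ$. Hence, for $t>e_n(T)$, the set $VTU(C_u)$ is covered by $2^{n-1}$ translates of
$2t\,C_v^\circ$. Comparing volumes we find
\[
\tfrac34\,2^n\,|\det(VTU)|\le 2^{n-1}(2t)^n\,\tfrac43\,(2\pi\mathrm e/n)^n .
\]
Thus $|\det(VTU)|^{1/n}\le4\pi\mathrm e\,t/n\le35\,t/n$.

(b) Let $\xi_1,\dots,\xi_l\in\Rset^n$ satisfy $\sum_j\xi_j\xi_j^\top\preceq I$. The Gaussian vector
$\sum_j\gamma_j\xi_j$ becomes standard after addition of an independent centred Gaussian vector. By
cotype $2$, (F3) and Jensen's inequality,
\[
\sum_j\|U\xi_j\|^2\le C_1\EE\Big\|\sum_j\gamma_jU\xi_j\Big\|^2
\le C_1\EE\Big\|\sum_i\gamma_iu_i\Big\|^2\le K_X^2 ,
\]
where $C_1$ and $K_X$ depend only on the cotype constant. So $U$ has $2$-summing norm at most $K_X$. By
Pietsch's domination theorem \cite[Theorem 2.12]{DJT} there is a probability measure $\mu$ on the unit
ball of $l^2_n$ with $\|U\xi\|^2\le K_X^2\int\pair{\xi}{\eta}^2d\mu(\eta)$. With
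$H_X:=K_X(\int\eta\eta^\top d\mu)^{1/2}$ this means that $U=AH_X$ for a contraction $A:l^2_n\to X$. The
Frobenius norm of $H_X$ is at most $K_X$, so $|\det H_X|\le(K_X^2/n)^{n/2}$. The same argument in $Y^*$
gives $V=H_YB$ with a contraction $B:Y\to l^2_n$ and $|\det H_Y|\le(K_Y^2/n)^{n/2}$. Finally,
$|\det(BTA)|\le\prod_kh_k(T)$.
\end{proof}

\paragraph*{Prox-functions with memory}
The squared norm that generates the Bregman distance in \cite{HH} will be replaced by a function of a
point $x$ and of a finite list $S$ of stored directions. We write $(S,u)$ for the list $S$ with $u$
appended.

\begin{mydef}
A real function $\Phi(x;S)$ is a \emph{prox-function with memory} on $E$, with exponent $r\in(1,2]$
and constant $\beta>0$, if the following hold for all $x,u\in E$ and all finite lists $S$ in $E$.
\begin{itemize}
\item[(M1)] $\Phi(\cdot;S)$ is convex and continuous, and $\Phi(x;S)/\|x\|\to\infty$ as $\|x\|\to\infty$.
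\item[(M2)] $u\mapsto\Phi(x;S,u)$ is concave, and $\Phi(x;S,u)\le\Phi(x;S,0)=\Phi(x;S)$.
\item[(M3)] $2\,\Phi(x;S)\le\Phi(x+u;S,u)+\Phi(x-u;S,u)$.
\item[(M4)] $\Phi(x;\emptyset)\ge0$ and $\Phi(x;S)\le\|x\|^r-(\rho(S)/\beta)^r$.
\end{itemize}
\end{mydef}

In a Hilbert space one can take $\Phi(x;S)=\|x\|^2-\sum_i\|u_i\|^2$ with $r=2$ and $\beta=1$. We show
in Section~\ref{sec:prox} that every UMD space has such a function. Storing a direction lowers $\Phi$.
The next lemma says that the minimum of a regularized function drops only slightly if the direction
comes from a small sublevel set, whatever the shape of this set.

\begin{lemma}\label{lem:store}
Let $\Phi$ satisfy (M1)--(M3), let $L:E\to(-\infty,\infty]$ be convex, and put
$\psi_u:=L+\Phi(\cdot;S,u)$. Suppose that $\psi_0$ attains a finite minimum $P$ at $c$ and that
$\psi_0(c+d)\le P+\delta$. Then $\psi_{d/8}\ge P-\delta/2$ on $E$.
\end{lemma}
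\begin{proof}
Let $L(x)<\infty$, and set $u:=d/4$ and $y:=(x+c+d)/2$. Then $y-2u=(x+c)/2$. We apply (M3) and the
convexity of $L$ at the point $y-u$. Then we use that $\psi_u$ is convex and that $\psi_u\le\psi_0$:
\begin{align*}
2P\le2\psi_0(y-u)&\le\psi_u(y)+\psi_u(y-2u)\\
&\le\tfrac12\big(\psi_u(x)+\psi_0(c+d)\big)+\tfrac12\big(\psi_0(x)+\psi_0(c)\big)
\le\tfrac12\big(\psi_u(x)+\psi_0(x)\big)+P+\tfrac\delta2 .
\end{align*}
By the concavity in (M2) we have $\psi_{u/2}(x)\ge\frac12(\psi_u(x)+\psi_0(x))\ge P-\delta/2$.
\end{proof}

\section{Algorithms and convergence results}\label{sec:alg}
In this section $X$ and $Y$ are UMD spaces. We fix prox-functions with memory on $X$ and $Y^*$, with
exponents $r_X,r_Y$ and constants $\beta_X,\beta_Y$, and we put $\beta:=\beta_X\beta_Y$. We assume that
a centre $(x_0,p_0)$ and radii $R_X,R_Y>0$ are known such that
\[
B:=\{(x,p)\in Z\mid\|x-x_0\|\le R_X,\ \|p-p_0\|\le R_Y\}
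\]
contains a solution $\bar z$ of $\saddleP$. With the prox-function $\Phi$ of $X$ we define
$\Phi_X(x;S):=\Phi((x-x_0)/R_X;S/R_X)$, and $\Phi_Y$ on $Y^*$ is defined analogously. The rescaled
functions satisfy (M1)--(M3).

The algorithm maintains lists $S_X$ in $X$ and $S_Y$ in $Y^*$, an operator $\model:X\to Y$ of finite
rank, and finitely many points $w_i\in\dom F$ with weights $\tau_i>0$. These define the potential
\begin{equation}\label{eq:Psi}
\Psi(z):=\chi_D(z)+\Phi_X(z_X;S_X)+\Phi_Y(z_Y;S_Y)-\sum_i\tau_i\,\gap(w_i,z),
\end{equation}
where $\chi_D$ is the indicator function of the closure $D$ of $\dom F$. Given a point $c\in Z$, we
approximate $\gap$ by
\[
\mgap(w,z):=F(w)-F(z)-\omega_T(c,z-w)-\omega_{\model}(w-c,z-c).
\]
This requires only $Tc_X$ and $T^*c_Y$. By antisymmetry,
\begin{equation}\label{eq:modelerr}
\gap(w,z)=\mgap(w,z)+\omega_{T-\model}(z-c,w-c).
\end{equation}

\begin{myalg}\label{alg}
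Choose $n\ge1$ and set $\delta:=1/n$. Start with empty lists, no points $w_i$, and $\model:=0$. Repeat
the following steps.
\begin{enumerate}
\item Let $c$ minimize $\Psi$. Set $P:=\Psi(c)$ and $K:=\{z\mid\Psi(z)\le P+\delta\}$. Evaluate $Tc_X$
and $T^*c_Y$.
\item Find $w\in K\cap\dom F$ and $\nu\ge0$ such that
\begin{equation}\label{eq:step}
\mgap(w,z)\le\nu\Big(\frac{\Psi(z)-P}{\delta}-1\Big)\qquad\text{for all }z\in\dom F .
\end{equation}
\item Evaluate $Tw_X$ and $T^*w_Y$. Let $\zeta\ge0$ be the maximum of $z\mapsto\omega_{T-\model}(z-c,w-c)$
on $K$, attained at $z'$. If $\nu=\zeta=0$, return $\hat w:=w$. Otherwise set $t:=\delta/(\nu+\zeta)$.
\item \emph{Serious step.} If $\nu\ge3\zeta$, add the point $w$ with weight $t$.
\item \emph{Update step.} If $\nu<3\zeta$, add the point $w$ with weight $t/2$. Among the two pairs
\[
(w_X-c_X,\ z'_Y-c_Y),\qquad(z'_X-c_X,\ w_Y-c_Y)
\]
choose $(u,v)$ such that the pivot $\theta:=\pair{(T-\model)u}{v}$ has the larger modulus. Append $u/16$
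to $S_X$ and $v/16$ to $S_Y$, and replace $\model$ by
\begin{equation}\label{eq:cross}
\model+\theta^{-1}\,\pair{\,\cdot\,}{(T-\model)^*v}\,(T-\model)u .
\end{equation}
\end{enumerate}
After the $n$th update step return $\hat w:=\Lambda^{-1}\sum_i\tau_iw_i$, where $\Lambda:=\sum_i\tau_i$.
\end{myalg}

If the algorithm stops in step 3, we put $\Lambda:=\infty$. Note that it uses no information on $T$, not
even a bound on the norm.

\begin{myremark}
If $\nu>0$, then \eqref{eq:step} implies $\Psi(w)=P+\delta$ and
\[
0\in\partial\big(F+\tfrac\nu\delta\Psi\big)(w)
+\big(T^*c_Y+\model^*(w_Y-c_Y),\ -Tc_X-\model(w_X-c_X)\big).
\]
So step 2 is a generalized resolvent step of length $\delta/\nu$, in which $\model$ is treated
implicitly and $T-\model$ explicitly. The length is fixed by the distance travelled, as in \cite{MS}.
The accumulation of the terms $\gap(w_i,\cdot)$ in \eqref{eq:Psi} follows dual extrapolation \cite{Nes}.
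\end{myremark}

\begin{lemma}\label{lem:welldef}
All steps of Algorithm~\ref{alg} can be carried out. In an update step we have $|\theta|\ge\zeta/2>0$.
\end{lemma}
\begin{proof}
$F$ has a continuous affine minorant. By (M1), $\Psi$ is therefore proper, convex, lower semicontinuous
and coercive. So $c$ exists, $K$ is convex and weakly compact, and $z'$ exists. There is a point of
$\dom F$ at which $\Psi<P+\delta$. In the first iteration this follows from the continuity of $\Phi_X$
and $\Phi_Y$, and in later iterations $c\in\dom F$.

For $z\in K\cap\dom F$ consider the set $\{w\in K\cap\dom F\mid\mgap(w,z)\le0\}$. It is weakly compact,
since $F$ is weakly lower semicontinuous. Given finitely many such points $z_1,\dots,z_l$, the matrix
$(\mgap(z_i,z_j))$ is antisymmetric. By the minimax theorem there is a probability vector $(a_i)$ with
$\sum_ia_i\mgap(z_i,z_j)\le0$ for all $j$. By convexity $\sum_ia_iz_i$ lies in the $l$ corresponding
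sets. Hence all the sets have a common point $w$. So the concave function $\mgap(w,\cdot)$ is
nonpositive on $\{z\in\dom F\mid\Psi(z)\le P+\delta\}$. Slater's condition holds, and the Lagrange
multiplier rule gives \eqref{eq:step}.

Finally, $\zeta$ is the difference of the two candidates for $\theta$, and $\zeta>0$ in an update step.
\end{proof}

\begin{mythm}\label{thm:main}
Algorithm~\ref{alg} stops after at most $29n$ evaluations of $T$ or $T^*$. Its output satisfies
\begin{equation}\label{eq:main}
\gap_B(\hat w)\le\frac3\Lambda\le C_0\,\beta\,R_XR_Y\,\frac{\Delta_n(T)}{n},\qquad C_0:=48^3 .
\end{equation}
\end{mythm}
\begin{proof}
\emph{The effect of one iteration.} Let $z\in\dom F$ and $s:=(\Psi(z)-P)/\delta\ge0$. If $s\le1$, then
$z\in K$. If $s>1$, then $c+(z-c)/s\in K$ by convexity. In both cases
$\omega_{T-\model}(z-c,w-c)\le\zeta(1+s)$. Together with \eqref{eq:modelerr} and \eqref{eq:step} this gives
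\[
\gap(w,z)\le(\nu+\zeta)s-(\nu-\zeta).
\]
If $\nu=\zeta=0$, then $\gap_Z(w)\le0$, and \eqref{eq:main} holds. Otherwise we multiply by $t$ and obtain
\begin{equation}\label{eq:gain}
\Psi-t\,\gap(w,\cdot)\ \ge\ P+\delta\,\frac{\nu-\zeta}{\nu+\zeta}\qquad\text{on }Z .
\end{equation}
So a serious step raises the minimum of the potential by at least $\delta/2$.

We claim that an update step lowers it by at most $\delta$. The potential splits as
$\Psi(z)=\Psi_X(z_X)+\Psi_Y(z_Y)$, and both summands have the form considered in Lemma~\ref{lem:store}.
They are minimized by $c_X$ and $c_Y$. Since $w,z'\in K$, we have
\[
\Psi_X(c_X+u)\le\Psi_X(c_X)+\delta,\qquad\Psi_Y(c_Y+v)\le\Psi_Y(c_Y)+\delta .
\]
Let $\Psi'$ arise from $\Psi$ by appending $u/8$ to $S_X$ and $v/8$ to $S_Y$. Two applications of
Lemma~\ref{lem:store} give $\Psi'\ge P-\delta$. By (M2), appending $u/16$ and $v/16$ instead yields a
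function which is at least $\frac12(\Psi+\Psi')$. So the new potential is at least
\[
\tfrac12\big(\Psi-t\,\gap(w,\cdot)\big)+\tfrac12\Psi'\ \ge\ P-\delta ,
\]
where we used \eqref{eq:gain}. This proves the claim.

\emph{The number of evaluations.} Initially $\Psi\ge0$ by (M4), and there are at most $n=1/\delta$ update
steps. Hence, once $k$ serious steps have been made, $\Psi\ge k\delta/2-1$ on $Z$. We evaluate this at
$\bar z\in B$ and use $\gap(w_i,\bar z)\ge0$ and (M4):
\begin{equation}\label{eq:budget}
\frac{k\delta}{2}+\Big(\frac{\rho(S_X)}{\beta_XR_X}\Big)^{r_X}
+\Big(\frac{\rho(S_Y)}{\beta_YR_Y}\Big)^{r_Y}\le3 .
\end{equation}
Thus $k\le6n$, and there are at most $7n$ iterations. Each of them takes four evaluations in steps 1
and 3. In an update step one of $Tu$ and $T^*v$ is known by linearity, so one more evaluation suffices.
The total is at most $29n$.

\emph{The gap.} From now on we assume that $n$ update steps have been made, and we consider the final
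potential. For $z\in B\cap\dom F$, convexity, (M4) and $\Psi\ge-1$ give
\[
\Lambda\,\gap(\hat w,z)\le\sum_i\tau_i\gap(w_i,z)=\Phi_X(z_X;S_X)+\Phi_Y(z_Y;S_Y)-\Psi(z)\le3 .
\]
This is the first inequality in \eqref{eq:main}.

\emph{The sum of the weights.} Let $u_j,v_j,\theta_j$ belong to the $j$th update step. In that step
$\nu+\zeta<4\zeta\le8|\theta_j|$, so the weight $t/2$ is at least $\delta/(16|\theta_j|)$. The inequality of
the arithmetic and geometric means gives
\begin{equation}\label{eq:Lambda}
\Lambda\ge\frac1{16n}\sum_{j=1}^n\frac1{|\theta_j|}\ge\frac1{16}\,|\theta_1\cdots\theta_n|^{-1/n}.
\end{equation}
Consider the matrix $(\pair{(T-\model)u_i}{v_l})_{i,l=1}^n$, formed with all $n$ pairs and the current
model. The $j$th update \eqref{eq:cross} replaces its entries $m_{il}$ by $m_{il}-m_{ij}m_{jl}/m_{jj}$,
and $m_{jj}=\theta_j$. This is the $j$th step of Gaussian elimination. Since $\model=0$ at the start,
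\[
\theta_1\cdots\theta_n=\det\big(\pair{Tu_i}{v_l}\big)_{i,l=1}^n .
\]
The stored lists consist of the vectors $u_j/16$ and $v_j/16$. So \eqref{eq:budget} implies
$\rho(u_1,\dots,u_n)\le48\beta_XR_X$ and $\rho(v_1,\dots,v_n)\le48\beta_YR_Y$. By the definition of
$\Delta_n$,
\[
|\theta_1\cdots\theta_n|^{1/n}\le48^2\beta R_XR_Y\,\Delta_n(T)/n .
\]
Inserting this into \eqref{eq:Lambda} completes the proof.
\end{proof}

By Lemma~\ref{lem:det}(a) the gap is $O(e_n(T)/n)$, and in particular $o(1/n)$ for every compact
operator. The bound $3/\Lambda$ is computed by the algorithm, so $n$ need not be chosen in advance. Let
$n_T(\eta)$ be the smallest $n\ge1$ such that $\Delta_l(T)\le\eta\,l$ for all $l\ge n$. It is finite by
Lemma~\ref{lem:det}(a).

\begin{mycor}\label{cor:doubling}
Run Algorithm~\ref{alg} with $n=1,2,4,\dots$ until $3/\Lambda\le\epsilon$. This yields a point with
$\gap_B(\hat w)\le\epsilon$ after at most $116\,n_T\big(\epsilon/(C_0\beta R_XR_Y)\big)$ evaluations.
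\end{mycor}
\begin{proof}
By \eqref{eq:main} the last $n$ is less than twice this value of $n_T$. So the sum of all $n$ used is
less than four times this value.
\end{proof}

We now turn to strongly convex problems, for which we restart the method. A function $\psi$ is
\emph{$\kappa$-convex} if
$\psi(tu+(1-t)v)\le t\psi(u)+(1-t)\psi(v)-\frac\kappa2t(1-t)\|u-v\|^2$ for all $u,v$ and $t\in[0,1]$. For
example, the conjugate of $\frac12\|\cdot-y\|^2$ is $\kappa$-convex for some $\kappa>0$ if $Y$ is
$2$-smooth. If $f$ is $\gamma$-convex and $g^*$ is $\kappa$-convex with $\gamma,\kappa\ge0$, then the
optimality conditions $-T^*\bar p\in\partial f(\bar x)$ and $T\bar x\in\partial g^*(\bar p)$ give
\begin{equation}\label{eq:growth}
\gap(w,\bar z)\ge\frac\gamma2\|w_X-\bar x\|^2+\frac\kappa2\|w_Y-\bar p\|^2 .
\end{equation}
To state explicit rates we use the condition
\begin{equation}\label{eq:decay}
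\Delta_l(T)\le M\,l^{-s}\quad\text{for all }l\ge1 ,
\end{equation}
with $s\ge0$. It implies $n_T(\eta)\le1+(M/\eta)^{1/(1+s)}$. By Lemma~\ref{lem:det} it holds if
$e_l(T)=O(l^{-s})$. Since $l!\ge(l/\mathrm e)^l$, it also holds if $X$ and $Y^*$ have cotype $2$ and
$h_l(T)=O(l^{-s})$. The methods below do not need to know $M$ or $s$.

\begin{mythm}\label{thm:acc}
Assume \eqref{eq:decay}, let $g^*$ be $\kappa$-convex with $\kappa>0$, and let
$0<\epsilon\le\kappa R_Y^2/8$. Restarting Algorithm~\ref{alg}, one obtains a point $(x,p)$ with
\[
f(x)+g(Tx)-f(\bar x)-g(T\bar x)\le\epsilon\qquad\text{and}\qquad\frac\kappa2\|p-\bar p\|^2\le\epsilon
\]
after at most
\[
C_s\bigg(\Big(\frac{\beta MR_X}{\sqrt{\kappa\epsilon}}\Big)^{\frac1{1+s}}
+\log\frac{\kappa R_Y^2}{\epsilon}\bigg)
\]
evaluations, where $C_s$ depends only on $s$.
\end{mythm}
\begin{proof}
Put $R_j:=2^{-j}R_Y$ and $\epsilon_j:=\kappa R_j^2/8$. Suppose that $\|p_j-\bar p\|\le R_j$, which holds
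for $j=0$. We apply Corollary~\ref{cor:doubling} with centre $(x_0,p_j)$, radii $R_X$ and $2R_j$, and
accuracy $\epsilon_j$. Call the result $w=(x,p_{j+1})$. By \eqref{eq:growth} we have
$\frac\kappa2\|p_{j+1}-\bar p\|^2\le\epsilon_j$, that is, $\|p_{j+1}-\bar p\|\le R_{j+1}$.

Let $\varphi(q):=\gap(w,(\bar x,q))$. Then $-\varphi$ is $\kappa$-convex, $\varphi(\bar p)\ge0$, and
$\varphi\le\epsilon_j$ on the ball of radius $R_j$ about $\bar p$. If $d:=\|q-\bar p\|>R_j$, we evaluate
$\varphi$ at $\bar p+(R_j/d)(q-\bar p)$ and find
\[
\varphi(q)\le\frac{\epsilon_jd}{R_j}-\frac\kappa2d\,(d-R_j)
=\epsilon_j+(d-R_j)\Big(\frac{\kappa R_j}8-\frac{\kappa d}2\Big)\le\epsilon_j .
\]
Therefore $f(x)+g(Tx)-\mathcal L(\bar x,p_{j+1})=\sup\varphi\le\epsilon_j$. Moreover,
$\mathcal L(\bar x,p_{j+1})\le f(\bar x)+g(T\bar x)$.

We stop at the first $j$ with $\epsilon_j\le\epsilon$, so that $\epsilon_j>\epsilon/4$. Stage $j$ costs at
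most $116+116\,(16C_0\beta MR_X/(\kappa R_j))^{1/(1+s)}$ evaluations. Summing the geometric series gives
the assertion.
\end{proof}

The algorithm and $\Delta_n$ are symmetric under the exchange of $(X,f,T)$ and $(Y^*,g^*,-T^*)$. Hence
for strongly convex $f$ we obtain $\|x-\bar x\|=O(N^{-1-s})$. The corresponding rate in \cite{HH} is
$O(N^{-1})$.

\begin{mythm}\label{thm:lin}
Let $f$ be $\gamma$-convex and $g^*$ be $\kappa$-convex with $\gamma,\kappa>0$. Suppose that a point with
$\gamma\|x_0-\bar x\|^2+\kappa\|p_0-\bar p\|^2\le R^2$ is known. Then a point with
$\gamma\|x-\bar x\|^2+\kappa\|p-\bar p\|^2\le4^{-j}R^2$ is found after at most
$116\,j\,n_T\big(\sqrt{\gamma\kappa}/(8C_0\beta)\big)$ evaluations. Under \eqref{eq:decay} this is
$O\big(j+j\,(\beta M/\sqrt{\gamma\kappa})^{1/(1+s)}\big)$.
\end{mythm}
\begin{proof}
Apply Corollary~\ref{cor:doubling} with radii $R/\sqrt\gamma$ and $R/\sqrt\kappa$ and with
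$\epsilon=R^2/8$. By \eqref{eq:growth} the result satisfies the hypothesis with $R/2$ in place of $R$.
Repeat this $j$ times.
\end{proof}

For a strongly convex penalty with regularization parameter $\alpha$ and a quadratic data term, halving
the error thus costs $O(\alpha^{-1/(2+2s)})$ evaluations as $\alpha\to0$. The linear rate in \cite{HH}
corresponds to $O(\alpha^{-1/2})$.

Finally we show that the Hilbert numbers are the correct quantity. A method that knows the operator
completely needs no evaluations, so some uncertainty has to be admitted. We let the unknown operator
range over
\[
\mathcal O(T):=\{C_2TC_1\mid C_1:X\to X\text{ and }C_2:Y\to Y\text{ linear contractions}\}.
\]
No $s$-number of an operator in this set exceeds that of $T$. A \emph{deterministic method} knows $T$,
$f$ and $g$. It evaluates the unknown $T'\in\mathcal O(T)$ or its adjoint at $N$ adaptively chosen
points, performs arbitrary computations, and returns $\hat w\in\dom F$. Let $\err_N(T)$ be the infimum
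over all such methods of the supremum of the full gap $\gap_Z(\hat w)$. The supremum is taken over all
$T'\in\mathcal O(T)$ and all $f,g$ for which $\dom f$ and $\dom g^*$ lie in the unit balls.

\begin{mythm}\label{thm:opt}
Let $X$ and $Y$ be infinite-dimensional UMD spaces, and let $\lambda$ be a constant as in (F4) for both.
Then for every bounded $T:X\to Y$ and every $N$,
\begin{equation}\label{eq:lower}
\err_N(T)\ge\frac{h_{N+1}(T)}{2\lambda^2(N+1)} .
\end{equation}
If in addition $X$ and $Y^*$ have cotype $2$, in particular if $X$ is $2$-convex and $Y$ is $2$-smooth,
then \eqref{eq:intro} holds. In this case:
\begin{itemize}
\item $\err_N(T)=o(1/N)$ if and only if $h_n(T)\to0$.
\item For each $s>0$, $\err_N(T)=O(N^{-1-s})$ if and only if $h_n(T)=O(n^{-s})$.
\item If $h_n(T)=O(h_{2n}(T))$, then $\err_N(T)$ has the exact order $h_N(T)/N$.
\end{itemize}
\end{mythm}
\begin{proof}
For \eqref{eq:lower} we transplant the resisting oracle of \cite{Nem92}. Put $m:=N+1$ and $d:=2m$, and
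let $0<a<h_m(T)$. There are contractions $A_1:l^2_m\to X$ and $A_2:Y\to l^2_m$ with
$\|(A_2TA_1)^{-1}\|\le1/a$. Replacing $A_2$ by $a(A_2TA_1)^{-1}A_2$, we may assume that $A_2TA_1=aI$. We
choose $J_X,Q_X,J_Y,Q_Y$ as in (F4), scaled so that $\|Q_X\|,\|J_Y\|\le1$ and
$\|J_X\|,\|Q_Y\|\le\lambda$.

For orthonormal systems $\xi_1,\dots,\xi_m$ and $\eta_1,\dots,\eta_m$ in $\Rset^d$, and with
$\eta_{m+1}:=0$, define
\[
W:=\frac12\sum_{i=1}^m(\eta_i-\eta_{i+1})\,\xi_i^\top,\qquad T':=a\,J_YWQ_X .
\]
We can write $W=W_2W_1$ with contractions $W_1:l^2_d\to l^2_m$ and $W_2:l^2_m\to l^2_d$. Therefore
$T'=(J_YW_2A_2)\,T\,(A_1W_1Q_X)$ belongs to $\mathcal O(T)$. We fix $\eta_1$ in advance, let $f$ be the
indicator function of the unit ball, and put
\[
g:=\|\cdot-b\|,\qquad b:=\frac{a}{2\lambda\sqrt m}\,J_Y\eta_1 .
\]
The point $\bar x:=J_X(\sum_i\xi_i)/(\lambda\sqrt m)$ satisfies $\|\bar x\|\le1$ and $T'\bar x=b$. So the
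minimal value of $\primal$ is $0$.

The other vectors are chosen while the method runs. When the $j$th query is made, we choose a unit
vector $\xi_j$ orthogonal to $\xi_1,\dots,\xi_{j-1}$ and to $Q_Xx$ for all primal queries $x$ so far,
including the current one. Likewise we choose $\eta_{j+1}$ orthogonal to $\eta_1,\dots,\eta_j$ and to
$J_Y^*p$ for all dual queries $p$ so far. The answer to the $j$th query then depends only on vectors
that have been fixed. At the end we treat the output $\hat x:=\hat w_X$ as one more primal query and choose
$\xi_m$ accordingly. Each choice is subject to fewer than $d$ linear conditions, so it is possible.

With $\eta:=m^{-1/2}\sum_i\eta_i$ we have $W^\top\eta=\xi_m/(2\sqrt m)$, which is orthogonal to
$Q_X\hat x$. Hence
\[
\lambda\,\|b-T'\hat x\|\ge\pair{Q_Y(b-T'\hat x)}{\eta}=\frac a{2\lambda m}.
\]
The full gap is at least the primal error $\|T'\hat x-b\|$. Letting $a\to h_m(T)$ proves \eqref{eq:lower}.

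For the upper bound in \eqref{eq:intro} note that $\saddleP$ has a solution by the minimax theorem,
since the domains are bounded. We apply Theorem~\ref{thm:main} with the unit balls, on which the partial
gap equals the full gap. Then we use Lemma~\ref{lem:det}(b) and $h_k(T')\le h_k(T)$.

The three consequences follow from \eqref{eq:intro}. The geometric means of a null sequence tend to
zero, and those of $k^{-s}$ are at most $(\mathrm e/n)^s$. Under the doubling condition there are $C$ and
$s$ with $h_k(T)\le C(n/k)^sh_n(T)$ for all $k\le n$, so the geometric mean is $O(h_n(T))$.
\end{proof}

\begin{myremark}
The entropy bound is also optimal, for every pair of infinite-dimensional UMD spaces. Take $m=N+1$ and
$T=m^{-s}J_YQ_X$, with $J_Y$ and $Q_X$ scaled as above but in dimension $m$. Then
$h_m(T)\ge\lambda^{-2}m^{-s}$. Every $T'\in\mathcal O(T)$ has rank at most $m$ and norm at most $m^{-s}$, so
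$e_k(T')\le4m^{-s}2^{-(k-1)/m}\le C_sk^{-s}$. By \eqref{eq:lower} the rate $N^{-1-s}$ cannot be improved on
the class of operators with $e_k\le k^{-s}$. Moreover, replacing $g$ by $\frac12\|\cdot-b\|^2$ in the
proof squares the lower bound. So for $2$-smooth $Y$ the rate $N^{-2-2s}$ of Theorem~\ref{thm:acc} is optimal as
well.
\end{myremark}

\section{Construction of prox-functions with memory}\label{sec:prox}
It remains to show that the prox-functions used in Section~\ref{sec:alg} exist.

\paragraph*{UMD spaces}
The general construction is an extremal one over martingales, in the manner of Pisier \cite{Pisier} and
Burkholder \cite{Burk}. It uses only the averaged form of the UMD inequality studied by Garling
\cite{Garling}.

\begin{lemma}\label{lem:umd}
A UMD space $E$ with constant $\beta_0$ has a prox-function with memory with $r=2$ and $\beta=2\beta_0$.
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the set of all finite sequences $d=(d_1,\dots,d_l)$, $l\ge0$, in which $d_i$ is an
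$E$-valued function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. We put
$m_{x,d}:=x+\sum_i\varepsilon_id_i$ and
\[
\Phi(x;S):=\inf_{d\in\mathcal D}\ \EE\Big[\|m_{x,d}\|^2-\beta^{-2}\rho(S,d_1,\dots,d_l)^2\Big].
\]
Here $\rho$ is computed for each fixed outcome of the $\varepsilon_i$, with a new set of signs. The empty
sequence gives the upper bound in (M4).

With a further independent sign $\varepsilon_0$, the sequence
$\varepsilon_0x,\varepsilon_0\varepsilon_1d_1,\dots,\varepsilon_0\varepsilon_ld_l$ is a martingale difference
sequence with sum $\varepsilon_0m_{x,d}$. Averaging the UMD inequality over all choices of signs gives
\[
\EE\rho(d)^2\le\EE\rho(x,d)^2\le\beta_0^2\,\EE\|m_{x,d}\|^2 .
\]
Since $\rho(S,d)^2\le2\rho(S)^2+2\rho(d)^2$ and $\EE\|m_{x,d}\|^2\ge\|x\|^2$, we conclude that
\[
\Phi(x;S)\ge\tfrac12\|x\|^2-2\beta^{-2}\rho(S)^2 .
\]
This shows that $\Phi$ is finite, grows superlinearly, and satisfies $\Phi(x;\emptyset)\ge0$.

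The function $u\mapsto\rho(S,u,d)^2$ is convex and even, and its value at $0$ is $\rho(S,d)^2$. This gives
(M2). For (M3) take nearly optimal sequences $d^+$ and $d^-$ for $\Phi(x+u;S,u)$ and $\Phi(x-u;S,u)$, padded
with zeros to the same length. Start with $d_1=u$ and continue with $d^+$ or $d^-$ according to the
value of $\varepsilon_1$. This is an admissible sequence for $\Phi(x;S)$, and (M3) follows. By (M2) and
(M3), $\Phi(\cdot;S)$ is midpoint convex. Being bounded on bounded sets, it is convex and continuous.
\end{proof}

\paragraph*{Lebesgue and Sobolev spaces}
For the spaces used in \cite{HH} there is a closed formula. Let $1<r\le2$ and
\[
\phi(a,\sigma):=r^{2-r}(r-1)^{r-1}\,\big(a-(r-1)\sigma\big)(a+\sigma)^{r-1},\qquad a,\sigma\ge0 .
\]
Up to a negative factor this is Burkholder's function. He proved \cite{Burk}, see also
\cite[Section 4.5]{HNVW}, that
\begin{equation}\label{eq:burk}
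\phi(a,\sigma)\le a^r-(r-1)^r\sigma^r ,
\end{equation}
and that $t\mapsto\phi(|x+th|,|y+tk|)$ is convex for vectors $x,y,h,k$ in a Euclidean space with
$|k|\le|h|$.

\begin{lemma}\label{lem:Lr}
For $S=(u_1,\dots,u_n)$ in $L^r(\mu)$ let $\sigma_S:=(\sum_iu_i^2)^{1/2}$. Then
\[
\Phi(x;S):=\int\phi(|x|,\sigma_S)\,d\mu
\]
is a prox-function with memory on $L^r(\mu)$, with exponent $r$ and constant $\beta=1/(r-1)$.
\end{lemma}
\begin{proof}
Burkholder's convexity statement with $k=0$ shows that $\Phi(\cdot;S)$ is convex. Applied pointwise with
$h=u$, $y=(u_1,\dots,u_n,0)$ and $k=(0,\dots,0,u)$, it gives (M3). By H\"older's inequality
$\Phi(\cdot;S)$ is bounded on bounded sets, and it is at least a positive multiple of
$\|x\|^r-(r-1)\|\sigma_S\|(\|x\|+\|\sigma_S\|)^{r-1}$. This proves (M1) and $\Phi(x;\emptyset)\ge0$.

The derivative $\partial_\sigma\phi$ is a negative multiple of $\sigma(a+\sigma)^{r-2}$, which is
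nonnegative and increasing in $\sigma$. So $\phi(a,\cdot)$ is concave and nonincreasing. Since
$(\sigma_S^2+u^2)^{1/2}$ is convex in $u$ and minimal at $u=0$, we obtain (M2). Finally,
$\rho(S)\le\|\sigma_S\|_{L^r}$ by Minkowski's integral inequality, so (M4) follows from \eqref{eq:burk}.
\end{proof}

The lemma covers weighted sequence spaces. It carries over to closed subspaces by restriction, and to
$H^{s,r}$ by composition with the Bessel potential. If $X=L^r$ and $f$ is an integral functional, the
minimization over $X$ in step 1 of the algorithm splits into scalar problems.

\begin{myremark}
The proof of Theorem~\ref{thm:main} uses no property of $\rho$ other than homogeneity. In a $2$-convex
space which is not UMD, the function $\|x\|^2-c\sum_i\|u_i\|^2$ with a suitable $c>0$ satisfies (M1)--(M4)
if $\rho$ is replaced by $(\sum_i\|u_i\|^2)^{1/2}$. This expression bounds the norm of
$\xi\mapsto\sum_i\xi_iu_i$. So for all spaces admitted in \cite{HH} the gap is at most a constant times
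$(\prod_{k\le n}h_k(T))^{1/n}$. This is weaker than \eqref{eq:intro} by a factor $n$. We do not know whether
the loss can be avoided without a martingale inequality. We also leave open whether the geometric mean in
\eqref{eq:intro} can always be replaced by a single Hilbert number, and whether randomization helps.
\end{myremark}

\section{Examples}\label{sec:ex}
We conclude by evaluating the bounds for some typical operators.

\begin{myexp}[Smoothing operators]
Let $\Omega\subset\Rset^d$ be a bounded smooth domain, $1<r,q<\infty$ and $Y=L^q(\Omega)$. Suppose that $T$ maps
a UMD space $X$ boundedly into $H^{a,r}(\Omega)$, where $a/d>\max\{0,1/r-1/q\}$. Then
$e_n(T)=O(n^{-a/d})$, see \cite{BS} and \cite[Section 3.3]{ET}. The gap therefore decays like
$N^{-1-a/d}$ for all convex $f$ and $g$. For $r<q\le2$ the approximation numbers of the embedding decay
only like $n^{-a/d+1/r-1/q}$ \cite{ET}, so an estimate based on them would give a smaller exponent.

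For exponentially ill-posed problems with $h_n(T)\le C\exp(-cn^b)$, where $X$ and $Y^*$ have cotype $2$,
Lemma~\ref{lem:det}(b) shows that the gap is $O(\exp(-c'N^b))$ for some $c'>0$.
\end{myexp}

\begin{myexp}[Sparse deconvolution]
The first test problem in \cite{HH} is the convolution with $k(t)=\exp(-5|t|)$, acting from functions on
$(-\frac12,\frac12)$ to $Y=L^2(-1,1)$, with $f=\alpha\|\cdot\|_{L^1}$ and $g=\frac12\|\cdot-y\|^2$. Since
$(Tx)''=25\,Tx-10\,x$, the operator maps $L^1$ boundedly into $W^{2,1}(-1,1)$. Hence
$e_n(T:L^1\to L^2)=O(n^{-2})$ by \cite{BS}.

Let $X$ be the space of piecewise constant functions on $m\ge3$ equal cells, with the $L^r$ norm. Then
\eqref{eq:decay} holds with $s=2$, uniformly in $m$ and $r$. A minimizer satisfies
$\|\bar x\|_{L^1}\le R:=\|y\|^2/(2\alpha)$ and $\|\bar p\|\le\|y\|$. So we can take $R_X=m^{1-1/r}R$,
$R_Y=\|y\|$ and $\beta=1/(r-1)$. By Theorem~\ref{thm:acc} the Tikhonov functional is minimized up to
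$\epsilon\le\|y\|^2/8$ with
\[
O\bigg(\Big(\frac{m^{1-1/r}R}{r-1}\Big)^{1/3}\epsilon^{-1/6}+\log\frac{\|y\|^2}\epsilon\bigg)
\]
evaluations. For $r=2$ the first term contains the factor $m^{1/6}$. For $r=1+1/\log m$ it contains only
$(\log m)^{1/3}$. The bound thus favours exponents close to $1$, in line with the trend observed in
\cite{HH} for their algorithm.
\end{myexp}

\begin{myexp}[Non-compact operators]
Let $X=l^r$ with $1<r<2$ and $Y=l^2$, and let $T$ be bounded on $l^2$. The embedding $l^r\to l^2$
satisfies the classical estimate $h_n\le n^{1/2-1/r}$. Indeed, if $h_n>a$, then $\|x\|_2\ge a\|x\|_r$ on
some $n$-dimensional subspace. An extreme point $x$ of the unit ball of this subspace in the maximum norm has at
least $n$ entries of modulus $1$. Therefore $\|x\|_2^2\le\|x\|_r^r$ and $\|x\|_r^r\ge n$, which gives
$a\le n^{1/2-1/r}$.

So the gap is $O(N^{-1/2-1/r})$, although $T:l^r\to l^2$ need not be compact. For a quadratic data term
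Theorem~\ref{thm:acc} gives $O(N^{-1-2/r})$ with an arbitrary convex penalty. This is the exponent found
in \cite{Loginov} for quadratic functions on the $l^r$ ball, where only products with $T^*T$ are used.
\end{myexp}

\begin{myexp}[Matrix games]
Let $f$ and $g^*$ be the indicator function of the probability simplex in $\Rset^m$, $m\ge3$, and let
$|T_{ij}|\le1$. We take $X=Y^*=l^r_m$ with $r=1+1/\log m$. This norm agrees with the $l^1$ norm up to the
factor $\mathrm e$, and $\beta=\log^2m$. By the little Grothendieck theorem \cite{DJT}, every contraction
from $l^2_n$ to $l^1_m$ has the form $\diag(\sqrt a)A'$, with a probability vector $a$ and an operator
$A':l^2_n\to l^2_m$ whose norm is bounded by an absolute constant. So $h_n(T)$ is at most a constant times
the supremum of the $n$th singular values of the matrices $\diag(\sqrt b)\,T\diag(\sqrt a)$, where $a$ and
$b$ are probability vectors.

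These matrices have Frobenius norm at most $1$. Hence $h_n(T)=O(n^{-1/2})$, and the gap is
$O(N^{-3/2}\log^2m)$, which is the rate of \cite{KOS26}. If $T_{ij}=\pair{y_i}{x_j}$ for vectors in the unit
ball of a Hilbert space, the same matrices have trace norm at most $1$. Then $h_n(T)=O(1/n)$, and the
algorithm reaches $O(N^{-2}\log^2m)$ without being told about this structure. This extends the exponent
obtained in \cite{Loginov} for matrices of bounded spectral norm.
\end{myexp}

\end{document}
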